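\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear, round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal sample sizes for marginal and simultaneous classification using graphical models of unknown structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classifiers that learn a separate graphical model for each class are often used with far fewer observations than features, although the class distributions can then not be estimated accurately. Here we determine, up to constant factors, how much data such classification requires. There are $d$ binary features, each class has its own unknown decomposable graph with bounded cliques, and the conditional probabilities are bounded away from zero. If the Bayes error is of order $e^{-\lambda}$, the marginal predictive classifier of Nyman, Xiong, Pensar and Corander attains an error of order $e^{-(1-\eps)\lambda}$ from $O(d\log d/\lambda)$ training observations. With a small multiple of this number, no classifier does appreciably better than guessing in the worst case. Simultaneous classification needs the same total amount of data, of which only $\Theta(\log d)$ observations must be labeled. The proofs rest on a structural theorem of independent interest: any $K$ decomposable graphs with cliques of size at most $w$ have a common elimination ordering of width less than $16Kw$, whatever the number of nodes. This bound is optimal up to a constant factor.
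\end{abstract}

\section{Introduction}
\label{sec:intro}
A standard way of acknowledging feature dependencies in classification is to fit a graphical model (GM) to each class, as in the Bayesian multinets of \citet{Friedman97}. \citet{Nyman14b} developed a predictive version of this approach, using decomposable GMs and the stratified graphical models (SGMs) of \citet{Nyman14a}. Extending \citet{Corander13}, they showed that marginal classifiers, which label the test items one at a time, and simultaneous classifiers, which label them jointly, agree as the training data grow while the model stays fixed. Their experiments go well outside that regime. In one of them, ten classes with at most 44 observations each are classified almost without error from 100 features, with the graphs learned from the data. This raises two questions. How much training data does such a classifier need, and how much of it can be replaced by the test data?

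One route to an answer is to estimate the class distributions in total variation. This has been analyzed for trees by \citet{Daskalakis21} and \citet{Bhattacharyya21}, and for sparse Bayesian networks by \citet{Brustle20}. With $d$ features and $m$ observations per class, it bounds the excess error by $\sqrt{d/m}$ up to logarithmic factors, which says nothing when $m<d$. Classification from fewer observations has been studied for the naive Bayes model \citep{Ng02} and for Gaussian classes with sparse mean differences \citep{Ingster09, Fan13}. \citet{Tan10} give algorithms for learning class-specific trees discriminatively. The value of unlabeled data in identifiable mixtures goes back to \citet{Castelli95}, and \citet{Anandkumar12} learn mixtures of GMs under conditions on the union of the graphs. We are not aware of earlier matching upper and lower bounds for classification with unknown class-specific graphs.

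Here we show that the required sample size is of order $d\log d/\lambda$, where $e^{-\lambda}$ is the order of the Bayes error. Above this size, the classifier of \citet{Nyman14b} attains nearly the error exponent of the rule that knows the class distributions. Below it, nothing is appreciably better than guessing. We assume no bound on the degrees, no minimal edge strength and no faithfulness, so the graphs need not be recoverable. When $\lambda$ is proportional to $d$, logarithmically many observations suffice for an exponentially small error. We also characterize the numbers of training and test items for which simultaneous classification succeeds.

The main obstacle is that the true and the selected graphs are all different, and their union can have large treewidth. We overcome it by ordering the features so that all the models factorize with bounded parent sets. \citet{Daskalakis17} found such an ordering for two trees. For $K$ graphs, a theorem of \citet{Heuvel21} gives parent sets of size at most $K+1$ times the squared tree-depth, which is $O(Kw^2\log^2 d)$ for cliques of size $w$. We obtain the optimal order $Kw$. Removing the dependence on $d$ is essential here, because the statistical constants are exponential in the size of the parent sets.

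Section \ref{sec:SGM} recalls the models and their predictive distributions. The ordering theorem is stated in Section \ref{sec:order} and the results on classification in Section \ref{sec:classifier}. The last section discusses their limitations. An example and all proofs are collected in the Appendix.

\section{Stratified graphical models}
\label{sec:SGM}
For the standard facts on GMs used below, see \citet{Lauritzen96}. The features are indexed by $\Delta=\{1,\ldots,d\}$, $d\ge2$, and have outcome space $\X=\{0,1\}^\Delta$. A \textit{cell} on $A\subseteq\Delta$ is an event $\{X_A=x_A\}$. Let $\mathcal{G}_w$ be the set of decomposable graphs on $\Delta$ whose cliques have at most $w$ nodes. Each $G\in\mathcal{G}_w$ has a \textit{perfect ordering}, in which the earlier neighbors $\mathrm{pa}(j)$ of every node $j$ form a complete set. A positive distribution is Markov with respect to $G$ if and only if
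\begin{equation}
\label{eq:fact}
P(x)=\prod_{j\in\Delta}P(x_j\mid x_{\mathrm{pa}(j)}).
\end{equation}

\begin{definition}[Model class]
For $0<\eta\le1/4$, let $\M(w,\eta)$ be the set of distributions that satisfy \eqref{eq:fact}, for some $G\in\mathcal{G}_w$ and some perfect ordering, with all factors at least $\eta$.
\end{definition}

Such a distribution can be generated from independent uniform variables $\xi_j$, by setting $X_j=1$ exactly when $\xi_j\le P(X_j=1\mid X_{\mathrm{pa}(j)})$. Then $\xi_j\le\eta$ forces $X_j=1$ and $\xi_j>1-\eta$ forces $X_j=0$. Hence, if $E_1,\ldots,E_s$ are cells on disjoint sets of at most $b$ features each,
\begin{equation}
\label{eq:cells}
P(E_1)\ge\eta^b \qquad\text{and}\qquad P(X\notin E_1\cup\dots\cup E_s)\le(1-\eta^b)^s.
\end{equation}

\begin{definition}[Decomposable SG, \citealp{Nyman14a}]
A stratum of an edge is a set of outcomes of the common neighbors of its two nodes, given which the two features are declared independent. A stratified graph (SG), denoted by $G_L$, is a graph $G$ with a collection $L$ of strata. It is decomposable if $G$ is decomposable, no edge inside a separator is stratified, and the stratified edges of each clique share a node.
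\end{definition}

Given a decomposable SG, number the nodes of each clique $C$ as $j=1,\ldots,|C|$, with the shared node last. The outcomes of the nodes preceding $j$ in $C$ are divided into groups $l$. These are singletons except for the last node. There, two outcomes are merged whenever they differ in one node and their common part is in the stratum of the edge from that node to the last one. Let $n_{jli}$ count the observations in group $l$ with $X_j=i$, and put $\alpha_{jl}=\alpha|l|2^{-j}$, where $\alpha>0$ is the equivalent sample size. With $\mathrm{B}$ denoting the beta function, the marginal likelihood of a dataset $\mathbf{X}$ used by \citet{Nyman14b} is
\begin{equation}
\label{eq:ML}
P(\mathbf{X}\mid G_L)=\frac{\prod_{C\in\mathcal{C}(G)}P_C(\mathbf{X}_C)}{\prod_{S\in\mathcal{S}(G)}P_S(\mathbf{X}_S)},\qquad
P_C(\mathbf{X}_C)=\prod_{j,l}\frac{\mathrm{B}(\alpha_{jl}+n_{jl0},\alpha_{jl}+n_{jl1})}{\mathrm{B}(\alpha_{jl},\alpha_{jl})}.
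\end{equation}
Here $\mathcal{C}(G)$ and $\mathcal{S}(G)$ are the cliques and separators, and a separator is treated like a clique without strata. The predictive distribution of one further observation is
\begin{equation}
\label{eq:pred}
Q(x)=\frac{\prod_{C\in\mathcal{C}(G)}Q_C(x_C)}{\prod_{S\in\mathcal{S}(G)}Q_S(x_S)},\qquad
Q_C(x_C)=\prod_j\frac{\alpha_{jl}+n_{jlx_j}}{2\alpha_{jl}+n_{jl0}+n_{jl1}},
\end{equation}
where $l$ in the $j$th factor is the group determined by $x_C$.

\section{A common ordering for class-specific graphs}
\label{sec:order}
Given a graph $G$ and any ordering of $\Delta$, let $\Pi_j(G)$ be the set of nodes before $j$ that can be reached from $j$ by a path whose interior nodes all come after $j$. The number $\max_j|\Pi_j(G)|$ is the \textit{width} of the ordering in $G$. It is the usual elimination width when the nodes are eliminated from last to first.

\begin{theorem}
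\label{th:order}
For any $G_1,\ldots,G_K\in\mathcal{G}_w$ there is an ordering of $\Delta$ whose width in every $G_k$ is less than $16Kw$. Conversely, for $K,w\ge2$ and $d\ge K(w-1)$, there are $K$ graphs in $\mathcal{G}_w$ such that every ordering has width at least $K(w-1)-1$ in one of them.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The set $\Pi_j(G)$ separates $j$ from the other earlier nodes, since the first earlier node on any path from $j$ belongs to it. Put $\Pi_j=\bigcup_k\Pi_j(G_k)$. By the global Markov property, a distribution that is Markov with respect to any one of the $G_k$ satisfies
\begin{equation}
\label{eq:common}
P(x)=\prod_{j\in\Delta}P(x_j\mid x_{\Pi_j}),\qquad |\Pi_j|<16K^2w.
\end{equation}
Thus every multinet of $K$ decomposable models is a single Bayesian network classifier whose in-degree is bounded independently of $d$. This holds for arbitrary finite outcome spaces and needs no lower bound on the probabilities.

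\section{Sample sizes for marginal and simultaneous classifiers}
\label{sec:classifier}
From now on $K\ge2$, $w\ge2$, $\eta$ and $\alpha$ are fixed. The training data consist of $m$ observations from each of the class distributions $P_1,\ldots,P_K$. The test data consist of $n$ observations with uniformly distributed labels. All observations are independent. A \textit{marginal} classifier labels a test item using only that item and the training data, while a \textit{simultaneous} classifier may also use the features of the other test items. The \textit{conditional error} of an item is its probability of being misclassified, given all the other observations.

\begin{definition}[Bayes exponent]
The Bayes exponent of $(P_1,\ldots,P_K)$ is
\[
\Lambda=-\log\max_{a\ne a'}\sum_{x\in\X}\min\{P_a(x),P_{a'}(x)\}.
\]
For $\lambda\ge1$, let $\mathcal{P}(\lambda)$ be the set of tuples in $\M(w,\eta)^K$ with $\Lambda\ge\lambda$.
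\end{definition}

The optimal rule for known distributions has error between $e^{-\Lambda}/K$ and $Ke^{-\Lambda}$. Since $P_a(x)\ge\eta^d$, we always have $\Lambda\le d\log(1/\eta)$.

The \textit{marginal predictive SGM classifier} selects for each class $k$ a decomposable SG, with underlying graph in $\mathcal{G}_w$, that maximizes \eqref{eq:ML} on the training data of the class. It forms the distribution $Q_k$ in \eqref{eq:pred} and assigns $x$ to a class maximizing $Q_k(x)$. The GM classifier does the same without strata. Neither uses $\lambda$ or $\eta$, so one may take $\lambda=\Lambda$ in the next theorem.

\begin{theorem}
\label{th:mar}
For every $\eps\in(0,1)$ there is a constant $C_0$, independent of $d$ and $\lambda$, with the following property. If $(P_1,\ldots,P_K)\in\mathcal{P}(\lambda)$ and
\[
m\ge C_0\,\frac{d\log d}{\lambda},
\]
then, with probability at least $1-1/d$, the marginal predictive SGM and GM classifiers have conditional error at most $2Ke^{-(1-\eps)\lambda}$.
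\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

A simultaneous classifier can obtain the same exponent from the same total number of observations when most of them are unlabeled.

\begin{theorem}
\label{th:sim}
For every $\eps\in(0,1)$ there is a constant $C_0$, independent of $d$ and $\lambda$, with the following property. If
\[
m+n\ge C_0\,\frac{d\log d}{\lambda}\qquad\text{and}\qquad m\ge C_0\log d,
\]
then there is a simultaneous classifier such that, for every tuple in $\mathcal{P}(\lambda)$ and every test item, the conditional error is at most $C_0e^{-(1-\eps)\lambda}$ with probability at least $1-1/d$.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

All these conditions are necessary up to constants when $w\ge3$, which is the smallest clique size that permits a stratum.

\begin{theorem}
\label{th:lower}
Let $w\ge3$ and $\eps\in(0,1)$. There is $c_0>0$ such that the following holds for all large $d$, all $1\le\lambda\le c_0d$ and every classifier.
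\begin{enumerate}
\item[(i)] If $m+n\le c_0d\log d/\lambda$, or if the classifier is marginal and $m\le c_0d\log d/\lambda$, then for some tuple in $\mathcal{P}(\lambda)$ the expected fraction of misclassified test items is at least $1-1/K-\eps$.
\item[(ii)] If $m\le c_0\log d$, then for some tuple in $\mathcal{P}(\lambda)$ this fraction is at least $1/2-\eps$, however large $n$ is.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

Over $\mathcal{P}(\lambda)$, simultaneous classification can therefore reduce the number of labeled observations by a factor of order $d/\lambda$, and by no more. The obstruction in (ii) is context-specific. Even when the test data form perfectly separated clusters, the correspondence between clusters and classes may depend on the value of an unknown feature.

\section{Discussion}
\label{sec:conclusion}
We have determined the order of the sample size at which classification with unknown class-specific graphs becomes possible, and shown that the marginal predictive classifier already approaches the Bayes exponent at that size. When $\lambda$ is much larger than $\log d$, this is less data than is needed to estimate even a product distribution in total variation. Allowing strata does not change the order of the required sample size over $\mathcal{P}(\lambda)$.

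The results have limitations. The constants are large, so the theorems describe scaling and give no numerical guarantee for a particular dataset. The bound $\eta$ cannot be dropped, as shown in Appendix A. We also make no claim of computational efficiency for $w\ge3$, where the related maximum likelihood search is NP-hard \citep{Srebro03}. The proof of Theorem \ref{th:mar} does, however, only require the selected SG to score at least as well as the true graph. Finally, the classifier of Theorem \ref{th:sim} uses $\lambda$ and $\eta$, and it is not the maximizer of the simultaneous predictive score of \citet{Nyman14b}. We leave open whether its guarantee can be attained in polynomial time.

\appendix

\section*{Appendix A: example illustrating the role of the bound $\eta$}
Let $K=2$ and $d=2r$, and fix $s\in\{0,1\}^r$. To generate an observation from class $k$, draw $I$ uniformly from $\{1,\ldots,r\}$. Set $Y_i=1$ for $i\ge I$ and $Y_i=0$ otherwise. Set $W_I=s_I+k \bmod 2$ and $W_i=0$ for $i\ne I$. Both classes are Markov with respect to the graph with cliques $\{Y_{i-1},Y_i,W_i\}$, where $Y_0$ is omitted. Their supports are disjoint, so $\Lambda=\infty$.

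Now let $s$ be uniformly random. The unlabeled data are independent of $s$, so a test item whose value of $I$ is absent from the training data is misclassified with probability $1/2$. Every classifier thus has average error at least $1/2-m/r$, and needs order $d$ labeled observations.

\section*{Appendix B: proof of Theorem \ref{th:order}}
We use the separator property of \citet{Robertson86}. If $G\in\mathcal{G}_w$ and $Y\subseteq\Delta$, there is a partition $\Delta=A\cup S\cup B$ with $|S|\le w$ and no edge between $A$ and $B$, such that $A$ and $B$ each contain at most $2|Y|/3$ nodes of $Y$. Splitting one graph repeatedly in this way is a classical technique \citep{Frederickson87}. We split all the graphs on all scales at once, and must control the feedback between the scales.

Put $t=16Kw$. We maintain layers $\Delta=V_0\supseteq V_1\supseteq\cdots$, where initially $V_i=\emptyset$ for $i\ge1$. For each $i\ge0$ and each $k$ we maintain a list $\mathcal{F}_{ik}$ of subsets of $\Delta$, called pieces, which initially contains only $\Delta$. Two properties hold throughout.
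\begin{enumerate}
\item[(a)] Every edge of $G_k$ is contained in a piece of $\mathcal{F}_{ik}$.
\item[(b)] Every node outside $V_{i+1}$ lies in exactly one piece of $\mathcal{F}_{ik}$.
\end{enumerate}
The \textit{load} of $F\in\mathcal{F}_{ik}$ is $|F\cap V_i|$. As long as some piece $F\in\mathcal{F}_{ik}$ has load $y>t$, we split it as follows. Apply the separator property to $G_k$ and $Y=F\cap V_i$. Replace $F$ by $F\cap(A\cup S)$ and $F\cap(B\cup S)$, and insert $F\cap S$ into $V_1,\ldots,V_{i+1}$. This preserves (a), (b) and the nesting of the layers.

To count the splits, define
\[
\Phi_{ik}=\sum_{F\in\mathcal{F}_{ik}}\max\{|F\cap V_i|-t/2,\,0\}.
\]
Initially $\Phi_{ik}\le|V_i|$. A node that enters $V_i$ through a split in another list was outside $V_{i+1}$, so by (b) it raises $\Phi_{ik}$ by at most one.

Consider next a split in $\mathcal{F}_{ik}$ itself. By (b), the loads of the other pieces of this list do not change. The two new loads are each at most $2y/3+w$, and their sum is at most $y+2w$. According to whether two, one or none of them exceed $t/2$, the potential $\Phi_{ik}$ falls by at least $t/2-2w$, $y/3-w$ or $t/2$. Each of these is at least $t/4$.

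Since $\Phi_{ik}\ge0$, the number of splits in $\mathcal{F}_{ik}$ up to and including any given step is at most $4|V_i|/t$, with $V_i$ taken just before that step. The splits in $\mathcal{F}_{i1},\ldots,\mathcal{F}_{iK}$ have then together inserted at most $4Kw|V_i|/t=|V_i|/4$ nodes.

We claim that $|V_i|\le2^{-i}d$ for all $i$ at all times. This is true initially, and $V_0$ never changes. The layer $V_{i+1}$ receives nodes only from splits with index $i'\ge i$. If the claim holds before a step, then after it
\[
|V_{i+1}|\le\frac14\sum_{i'\ge i}2^{-i'}d=2^{-i-1}d,
\]
which proves the claim. The process therefore stops after at most $8Kd/t$ splits, with all loads at most $t$ and only finitely many non-empty layers.

Order the nodes so that, for every $i$, those in $V_{i+1}$ precede those outside $V_{i+1}$. Let $j\in V_i\setminus V_{i+1}$, and let $F$ be the unique piece of $\mathcal{F}_{ik}$ containing $j$. On a path witnessing $u\in\Pi_j(G_k)$, every node except possibly $u$ is outside $V_{i+1}$. Applying (a) and (b) to its edges in turn shows that the whole path lies in $F$. Moreover $u\in V_i$, because $u$ precedes $j$. Thus $\Pi_j(G_k)\cup\{j\}\subseteq F\cap V_i$, and $|\Pi_j(G_k)|<t$.

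For the converse, take $K$ disjoint sets of $w-1$ nodes, and let $G_k$ consist of all edges meeting the $k$th set. Then $G_k\in\mathcal{G}_w$. In any ordering, the last of the $K(w-1)$ chosen nodes is adjacent to all the others in one of the graphs. \qed

\section*{Appendix C: proof of Theorem \ref{th:mar}}
In this appendix and the next, $b=16(K+1)^2w$ and $\zeta=\eta^b$. Constants in $O(\cdot)$ depend only on $K,w,\eta,\alpha$.

For every list of at most $K+1$ distributions in $\M(w,\eta)$, fix a common factorization given by Theorem \ref{th:order}, so that $|\Pi_j|<b$. For $P$ and $Q$ in the list, let $p_j(x)$ and $q_j(x)$ be the conditional probabilities of $X_j=1$ given the earlier features. They depend only on $x_{\Pi_j}$, and by \eqref{eq:cells} they lie in $[\zeta,1-\zeta]$. Put
\[
D_{PQ}(x)=\sum_{j\in\Delta}\bigl(p_j(x)-q_j(x)\bigr)^2.
\]
Call $P$ and $Q$ \textit{$h$-close} if $\E_P(P/Q)^s\le e^{hs^2}$ and $\E_Q(Q/P)^s\le e^{hs^2}$ for all $s\ge1$. A condition of this form is used in differential privacy \citep{Bun16}.

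\begin{lemma}
\label{lem:mgf}
For all $s\ge1$,
\begin{align}
\E_P\exp\{s\log(P/Q)-2s^2D_{PQ}/\zeta^2\}&\le1,\label{eq:up}\\
\E_P\exp\{\zeta^2(D_{PQ}-\log(P/Q))\}&\le1.\label{eq:down}
\end{align}
In particular, $P$ and $Q$ are $h$-close with $h=2\zeta^{-2}\max_xD_{PQ}(x)$.
\end{lemma}
\begin{proof}
Write $\log(P/Q)=\sum_jY_j$, where $Y_j$ is the log-ratio of the $j$th factors. Condition on the features before $j$, which determine $u=(p_j-q_j)^2$. The mean of $Y_j$ is the Bernoulli divergence $\mathrm{kl}(p_j,q_j)$. By Pinsker's inequality and the $\chi^2$ bound it lies between $2u$ and $u/\zeta^2$. The two values of $Y_j$ differ by $|\operatorname{logit}p_j-\operatorname{logit}q_j|\le2\sqrt u/\zeta$. Hoeffding's lemma gives, for real $s$,
\[
\log\E\, e^{sY_j}\le s\,\mathrm{kl}(p_j,q_j)+\frac{s^2u}{2\zeta^2}.
\]
This is at most $2s^2u/\zeta^2$ for $s\ge1$, and at most $-\zeta^2u$ for $s=-\zeta^2$. Taking conditional expectations from the last feature to the first proves \eqref{eq:up} and \eqref{eq:down}. The final assertion follows from \eqref{eq:up} and symmetry.
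\end{proof}

\begin{lemma}
\label{lem:plug}
Let $\Lambda\ge\lambda$, and let $P_a$ and $Q_a$ be $(\eps^2\lambda/16)$-close for every $a$. Then the rule $x\mapsto\arg\max_aQ_a(x)$ has error at most $2Ke^{-(1-\eps)\lambda}$.
\end{lemma}
\begin{proof}
Put $t=\eps\lambda/2$. Markov's inequality with $s=4/\eps$ gives
\[
P_a(P_a>e^tQ_a)\le e^{-\lambda}\qquad\text{and}\qquad Q_a(Q_a>e^tP_a)\le e^{-\lambda}.
\]
If an item of class $a$ is assigned to $a'\ne a$, then $Q_{a'}\ge Q_a$ at that item, so one of the following holds:
\begin{equation}
\label{eq:three}
P_a>e^tQ_a;\qquad P_a\le e^{2t}P_{a'};\qquad P_a\le e^tQ_{a'}\text{ and }Q_{a'}>e^tP_{a'}.
\end{equation}
The first event has $P_a$-probability at most $e^{-\lambda}$. On the second, $P_a\le e^{2t}\min\{P_a,P_{a'}\}$, so it has probability at most $e^{2t-\lambda}$. The third has probability at most $e^tQ_{a'}(Q_{a'}>e^tP_{a'})\le e^{t-\lambda}$. Summing over $a'$ completes the proof.
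\end{proof}

To prove the theorem, fix a class. Let $P$ be its distribution, $\hat P$ its empirical distribution, and $Q$ the predictive distribution of the selected SG. There are at most $(3d)^b$ cells on at most $b$ features. By Hoeffding's inequality, with probability at least $1-1/(Kd)$ all of them satisfy
\[
|\hat P(E)-P(E)|\le\delta,\qquad\text{where }\delta^2=O(\log d/m).
\]
We work on this event. As $\lambda\le d\log(1/\eta)$, a large $C_0$ ensures that $\delta\le\zeta/2$ and $m\ge\max\{\alpha,2\}$. All these cells then have $\hat P(E)\ge\zeta/2$.

We first check that $Q\in\M(w,\eta')$ with $\eta'=(\zeta/4)^w$. The factors in \eqref{eq:pred} with singleton groups telescope, so that
\[
Q_S(x_S)=\frac{m\hat P(x_S)+\alpha2^{-|S|}}{m+\alpha}.
\]
The same formula gives the marginal of $Q_C$ on every set that omits the last node of $C$. Suppose instead that a separator $S\subset C$ contains the last node $j$. No edge in $S$ is stratified, so the other features of $S$ are constant on each group. The $Q_C$-probability of group $l$ together with $X_j=i$ is $(\alpha_{jl}+n_{jli})/(m+\alpha)$, and summing over the relevant groups again yields $Q_S$. The $Q_C$ are therefore consistent, and $Q$ is a Markov distribution with these clique marginals. Each factor of $Q_C$ is at least $(m\zeta/2)/(m+\alpha)\ge\zeta/4$. Hence $Q_C\ge\eta'$, and the same bound holds for the factors of $Q$ in \eqref{eq:fact}.

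By Stirling's formula, the logarithm of each beta ratio in \eqref{eq:ML} is within $O(\log m)$ of both
\[
\sum_in_{jli}\log\frac{\alpha_{jl}+n_{jli}}{2\alpha_{jl}+n_{jl0}+n_{jl1}}
\qquad\text{and}\qquad
\sum_in_{jli}\log\frac{n_{jli}}{n_{jl0}+n_{jl1}}.
\]
There are $O(d)$ such ratios. By the first expression, the log marginal likelihood of the selected SG is at most $m\E_{\hat P}\log Q+O(d\log m)$. By the second, that of the true graph without strata is within $O(d\log m)$ of its maximized log-likelihood, which is at least $m\E_{\hat P}\log P$. The selected SG scores at least as well as the true graph, so
\begin{equation}
\label{eq:fit}
\E_{\hat P}\log(P/Q)\le O(d\log m/m).
\end{equation}

Now take a common factorization of $P$ and $Q$. For an outcome $y$ of $X_{\Pi_j}$, let $\hat p_j(y)=\hat P(X_j=1\mid y)$, so that $|\hat p_j(y)-p_j(y)|\le4\delta/\zeta$. Then $\mathrm{kl}(\hat p_j,p_j)=O(\delta^2)$, while $\mathrm{kl}(\hat p_j,q_j)\ge2(\hat p_j-q_j)^2\ge(p_j-q_j)^2-O(\delta^2)$. Consequently
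\[
\begin{split}
\E_{\hat P}\log(P/Q)&=\sum_j\sum_y\hat P(y)\bigl[\mathrm{kl}(\hat p_j(y),q_j(y))-\mathrm{kl}(\hat p_j(y),p_j(y))\bigr]\\
&\ge\frac\zeta2\max_xD_{PQ}(x)-O(d\delta^2).
\end{split}
\]
Combine this with \eqref{eq:fit} and apply Lemma \ref{lem:mgf} with $\eta'$ in place of $\eta$. It follows that $P$ and $Q$ are $h$-close with $h=O(d\log(dm)/m)$. This bound decreases in $m$, and at $m=C_0d\log d/\lambda$ it is $O(\lambda\log C_0/C_0)$. For large $C_0$ it is at most $\eps^2\lambda/16$. A union bound over the classes and Lemma \ref{lem:plug} finish the proof. \qed

\section*{Appendix D: proof of Theorem \ref{th:sim}}
The classifier fits $K$ distributions to unlabeled data, uses the training data to match them to the classes within contexts, and then refits. The first lemma will show that the contexts involve only boundedly many features. It is a weighted version of the classical alternative between many disjoint terms and a small hitting set for formulas of bounded width, see \citet{Ajtai85}.

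\begin{lemma}
\label{lem:junta}
For every integer $r\ge0$ and $\beta>0$ there are constants $\ell$ and $H$, depending only on $r,\beta,\eta$, with the following property. Let $F$ be a non-negative linear combination of indicators of cells on at most $r$ features, and let $u>0$. Then there is a set $Z\subseteq\X$, determined by at most $\ell$ features, such that $F\le Hu$ on $Z$ and $P(F\le u,\ X\notin Z)\le\beta$ for all $P\in\M(w,\eta)$.
\end{lemma}
\begin{proof}
We use induction on $r$. For $r=0$ the function is constant, and we take $Z=\{F\le u\}$. For $r\ge1$, choose $s\ge1$ with $(1-\eta^r)^s\le\beta/2$.

Suppose first that, for every set $J$ of at most $sr$ features, the terms of $F$ avoiding $J$ have total coefficient greater than $2su$. Draw $s$ terms successively, each among those avoiding the features of the earlier draws, with probabilities proportional to the coefficients. If $F(x)\le u$, each drawn cell contains $x$ with probability at most $1/(2s)$, so $x$ lies in none of them with probability at least $1/2$. By \eqref{eq:cells}, $P(F\le u)/2\le(1-\eta^r)^s$, and $Z=\emptyset$ will do.

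Otherwise some such $J$ leaves a total coefficient of at most $2su$. For $y\in\{0,1\}^J$, let $F_y$ be the sum of the terms meeting $J$, with $y$ substituted for $x_J$. Its cells involve at most $r-1$ features, and $F_{x_J}(x)\le F(x)\le F_{x_J}(x)+2su$. The induction hypothesis with $2^{-sr}\beta$ in place of $\beta$ gives sets $Z_y$ and constants $\ell',H'$. Then $Z=\{x:x\in Z_{x_J}\}$ works, by a union bound over $y$, with $\ell=sr+2^{sr}\ell'$ and $H=H'+2s$.
\end{proof}

Put $\rho=\zeta^K/(2K)$, $\gamma=\rho/10$ and $\beta=\gamma/(8K^2)$. Let $\ell$ and $H$ be given by Lemma \ref{lem:junta} with $r=b$. Put $\theta=\kappa\lambda$ and $u=4\theta/\rho$, where the constant $\kappa>0$ is so small that
\begin{equation}
\label{eq:kappa}
Hu\le\zeta^2\lambda/64\qquad\text{and}\qquad 2u/\zeta^2\le\eps^2\lambda/16.
\end{equation}
We may assume that $\lambda$ exceeds any prescribed constant, since otherwise a large $C_0$ makes the error bound trivial. In particular we assume $\theta\ge2/\eta$.

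If $m$ satisfies the condition of Theorem \ref{th:mar}, we use that theorem. Otherwise, set aside the item to be classified and take two disjoint samples $U_1,U_2$ of $\nu=\lfloor(n-1)/2\rfloor$ other test items. For large $C_0$ we have $\nu\ge(C_0/4)d\log d/\lambda$, which is also a large multiple of $\log d$.

Let $\mathcal{N}\subset\M(w,\eta)$ consist of the distributions whose probabilities $P(X_j=1\mid x_{\mathrm{pa}(j)})$ lie in the grid $\{\eta+i(1-2\eta)/d:0\le i\le d\}$. Counting parent sets and grid values gives $\log|\mathcal{N}|=O(d\log d)$. Rounding $P_a$ gives $P_a'\in\mathcal{N}$ with $|\log(P_a/P_a')|\le1/\eta\le\theta/2$ everywhere.

We fit distributions by robust comparisons, in the spirit of \citet{Birge06}. A list $(Q_1,\ldots,Q_s)$ from $\mathcal{N}$, $s\le K$, is said to \textit{cover} a sample if, for every $Q\in\mathcal{N}$, at most $2\gamma\nu$ items $x$ of the sample satisfy $Q(x)>e^\theta\max_kQ_k(x)$. Given a list, write $D_{ak}=D_{P_aQ_k}$, using the factorization fixed for $(P_a,Q_1,\ldots,Q_s)$.

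\begin{lemma}
\label{lem:cover}
Let $U$ be $U_1$ or $U_2$. With probability at least $1-1/(4d)$, the following holds for every class $a$.
\begin{enumerate}
\item[(i)] The list $(P_1',\ldots,P_K')$ covers $U$. The list $(P_a')$ covers every subsample with at most $\gamma\nu$ items from classes other than $a$.
\item[(ii)] If a list covers a subsample that omits at most $\gamma\nu$ of the class $a$ items of $U$, then $\min_kD_{ak}(x)\le u$ for every $x\in\X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider two events.
\begin{enumerate}
\item[(E1)] Every cell on at most $Kb$ features contains at least $\rho\nu$ items of each class.
\item[(E2)] For every list and all $a,k$, at most $\gamma\nu/K$ items of class $a$ satisfy $\log(P_a/Q_k)\le D_{ak}-\theta/2$.
\end{enumerate}
By \eqref{eq:cells} and Hoeffding's inequality, (E1) fails with probability at most $K(3d)^{Kb}e^{-2\rho^2\nu}$. By \eqref{eq:down}, an item is exceptional in (E2), for a given list, $a$ and $k$, with probability at most $e^{-\zeta^2\theta/2}$. Hence (E2) fails with probability at most
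\[
K^3|\mathcal{N}|^K\,2^\nu\exp\{-\zeta^2\theta\gamma\nu/(2K)\}.
\]
Since $\nu\theta\ge(\kappa C_0/4)d\log d$, both bounds are at most $1/(8d)$ when $\lambda$ and $C_0$ are large. Assume that both events occur.

If $Q(x)>e^\theta P_a'(x)$, then $\log(P_a(x)/Q(x))<-\theta/2$. By (E2) for the list $(Q)$, this happens for at most $\gamma\nu/K$ items of class $a$, which proves (i).

For (ii), suppose that $D_{ak}(x^0)>u$ for some $x^0$ and all $k$. With $p_j$ and $q_{kj}$ denoting the conditional probabilities of $P_a$ and $Q_k$, define
\[
W_k(x)=\frac{1}{D_{ak}(x^0)}\sum_j\bigl(p_j(x^0)-q_{kj}(x^0)\bigr)^2\,\mathbf{1}\{x_{\Pi_j}=x^0_{\Pi_j}\}.
\]
Then $0\le W_k\le1$ and $D_{ak}(x)\ge W_k(x)D_{ak}(x^0)$. The product $\prod_kW_k$ is a convex combination of indicators of cells on at most $Kb$ features, all containing $x^0$. By (E1), its sum over the class $a$ items is at least $\rho\nu$. At least $\rho\nu/2=5\gamma\nu$ of these items therefore have $\prod_kW_k\ge\rho/2$, and so $D_{ak}>\rho u/2=2\theta$ for all $k$.

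Discard the at most $\gamma\nu$ items that are exceptional in (E2) for some $k$, and the at most $\gamma\nu$ items omitted from the subsample. At least $3\gamma\nu$ items remain. Each satisfies $\log(P_a/Q_k)>3\theta/2$ for all $k$, and hence $P_a'>e^\theta\max_kQ_k$. This contradicts the covering property.
\end{proof}

We now construct the classifier, assuming the conclusions of Lemma \ref{lem:cover} for both samples. Outside this event, any choice that cannot be made as described is made arbitrarily.

\textit{Step 1.} Choose a list $(Q_1,\ldots,Q_K)$ that covers $U_1$. By Lemma \ref{lem:cover} it exists, and $\min_kD_{ak}(x)\le u$ for all $a$ and $x$.

\textit{Step 2.} Consider all rules
\begin{equation}
\label{eq:rules}
x\mapsto\arg\max_aQ_{\sigma_a(x_J)}(x),
\end{equation}
where $|J|\le K^2\ell$, the maps $\sigma_a:\{0,1\}^J\to\{1,\ldots,K\}$ are arbitrary, and ties are broken in a fixed way. Let $g$ be one with the fewest errors on the training data.

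To see that one of these rules is accurate, apply Lemma \ref{lem:junta} to each $D_{ak}$. This gives sets $Z_{ak}$, together determined by a set $J$ of at most $K^2\ell$ features. Let $\sigma_a(x_J)$ be the first $k$ with $x\in Z_{ak}$, or $1$ if there is none. By Step 1, the set $Z=\bigcap_a\bigcup_kZ_{ak}$ has probability at least $1-K^2\beta$ in every class. On $Z$ we have $D_{a,\sigma_a(x_J)}(x)\le Hu$ for all $a$.

Put $t=\lambda/4$. By \eqref{eq:up} with $s=2$ and by \eqref{eq:kappa}, for all $a$ and $k$,
\[
P_a(P_a>e^tQ_k,\ D_{ak}\le Hu)\le e^{-3\lambda/8},\qquad
Q_k(Q_k>e^tP_a,\ D_{ak}\le Hu)\le e^{-3\lambda/8}.
\]
If an item $x\in Z$ of class $a$ is assigned to $a'\ne a$, one of the alternatives \eqref{eq:three} holds with $Q_{\sigma_a(x_J)}$ and $Q_{\sigma_{a'}(x_J)}$ in place of $Q_a$ and $Q_{a'}$. Summing over $a'$ and the values of $\sigma_a$ and $\sigma_{a'}$, the error of this rule is at most
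\[
K^2\beta+Ke^{-3\lambda/8}+Ke^{-\lambda/2}+K^2e^{-\lambda/8}\le\gamma/4
\]
for large $\lambda$. There are $d^{O(1)}$ rules \eqref{eq:rules}, and they do not depend on the training data. Since $m\ge C_0\log d$, with probability at least $1-1/(4d)$ all their training error rates are within $\gamma/8$ of their true errors. Then $g$ has error at most $\gamma/2$.

\textit{Step 3.} The rule $g$ is independent of $U_2$, so with probability at least $1-1/(4d)$ it misclassifies at most $\gamma\nu$ items of $U_2$. For each $a$, choose $\hat Q_a\in\mathcal{N}$ such that $(\hat Q_a)$ covers the items of $U_2$ that $g$ assigns to $a$. By Lemma \ref{lem:cover} it exists, and $D_{P_a\hat Q_a}\le u$ everywhere. Classify the item that was set aside by $\arg\max_a\hat Q_a(x)$.

By Lemma \ref{lem:mgf} and \eqref{eq:kappa}, $P_a$ and $\hat Q_a$ are $(\eps^2\lambda/16)$-close. The item is independent of the $\hat Q_a$, so Lemma \ref{lem:plug} bounds its conditional error. The four failure probabilities sum to at most $1/d$. \qed

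\section*{Appendix E: proof of Theorem \ref{th:lower}}
In both parts we draw the class distributions from a prior and bound from below the Bayes risk of an arbitrary test item.

For (i), code the features by $\pm1$. Call $r=\lfloor\tau d\rfloor$ of them outputs and the other $d_1=d-r$ inputs, where $\tau<1/2$ is a small constant. There are $M=\binom{d_1}{2}$ pairs $e$ of inputs, and $\chi_e$ denotes the product of the two inputs in $e$. For each class $k$ and output $v$, draw a pair $e(k,v)$ independently and uniformly. Under $P_k$ the inputs are uniform, and given the inputs the outputs are independent with means $\mu\chi_{e(k,v)}$, where $\mu^2=4\lambda/r$. Taking $c_0\le\tau/64$ ensures that $\mu\le1/2$ for large $d$.

Regard the $Kr$ drawn pairs as edges, with a repeated pair counted as a cycle of length two. The expected number of cycles is at most $\sum_{i\ge2}(Krd_1/M)^i$, which is at most $\eps/2$ for small $\tau$. Suppose there is no cycle. Joining each output $v$ to both ends of the edge $e(k,v)$ then gives a graph in $\mathcal{G}_3$, and $P_k\in\M(3,1/4)$. The $Kr$ signs $\chi_{e(k,v)}$ are independent and uniform, so for $a\ne a'$,
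\[
\sum_x\min\{P_a,P_{a'}\}\le\sum_x\sqrt{P_aP_{a'}}=\Bigl(\frac{1+\sqrt{1-\mu^2}}{2}\Bigr)^r\le e^{-r\mu^2/4}=e^{-\lambda}.
\]
The prior thus gives $\mathcal{P}(\lambda)$ probability at least $1-\eps/2$.

Reveal the labels of all the other test items and condition on them, or discard these items if the classifier is marginal. Each class then has some number $N\le c_0d\log d/\lambda$ of observations $x^1,\ldots,x^N$, and $N\mu^2\le(\log d)/8$. In the posterior the pairs remain independent, and $e(k,v)$ equals $e$ with probability $\omega_{ve}$ proportional to
\[
f_e=\prod_{i=1}^N\bigl(1+\mu x^i_v\chi_e(x^i)\bigr).
\]
Under the posterior predictive distribution $\bar P_k$, the inputs are uniform and the outputs are conditionally independent with means $\mu\sum_e\omega_{ve}\chi_e$. A sign with mean $z$ has divergence at most $z^2$ from a uniform sign, and the $\chi_e$ are orthonormal. With $P_0$ the uniform distribution, this gives
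\[
\mathrm{KL}(\bar P_k\,\|\,P_0)\le\mu^2\sum_v\sum_e\omega_{ve}^2.
\]
The observed inputs and values of output $v$ have joint density $M^{-1}\sum_ef_e$ with respect to the uniform distribution. Writing $\E_0$ for expectation under the latter,
\[
\E\sum_e\omega_{ve}^2=\E_0\frac{\sum_ef_e^2}{M\sum_ef_e}\le\frac{\E_0\max_ef_e}{M}\le\frac{\bigl(M(1+6\mu^2+\mu^4)^N\bigr)^{1/4}}{M}\le M^{-3/4}e^{2N\mu^2}.
\]
Hence $\E\,\mathrm{KL}(\bar P_k\,\|\,P_0)\le dM^{-3/4}d^{1/4}=O(d^{-1/4})$. By Pinsker's inequality, the probability of a correct label is at most
\[
\frac1K\,\E\sum_x\max_k\bar P_k(x)\le\frac1K+\frac1K\sum_k\E\,\|\bar P_k-P_0\|_{\mathrm{TV}}=\frac1K+O(d^{-1/8}).
\]
Averaging over the test items and removing the prior mass outside $\mathcal{P}(\lambda)$ proves (i).

For (ii), return to the coding by $0$ and $1$. Form $K$ blocks of $\lfloor d/(2K)\rfloor$ features, and let the remaining $d_1\ge d/2$ features be independent and uniform. Draw one of the latter, $j^*$, uniformly. An item of class $k$ has \textit{type} $z=k+X_{j^*}\bmod K$. Given the uniform features, the block features are independent, and equal to $1$ with probability $3/4$ in block $z$ and $1/4$ in the other blocks. Each class is Markov with respect to a star centered at $j^*$ and lies in $\M(2,1/4)$. For a given value of $X_{j^*}$, different classes have different types. Therefore $\sum_x\sqrt{P_aP_{a'}}=(3/4)^{\lfloor d/(2K)\rfloor}\le e^{-\lambda}$ when $c_0$ is small.

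Reveal the type of every item. The features and types of the test items are independent of $j^*$, while each training item reveals its value of $X_{j^*}$. The posterior of $j^*$ is thus uniform on the set $I$ of uniform features that agree with $X_{j^*}$ on all $Km$ training items. Labeling a test item amounts to guessing its value of $X_{j^*}$, and the best guess is the majority of its features in $I$. This succeeds with probability at most $\frac12+\frac12\E|I|^{-1/2}$.

The training data divide the $d_1$ uniform features into at most $2^{Km}$ groups with identical columns, and this division is independent of $j^*$. Hence $\E|I|^{-1}\le2^{Km}/d_1$, which tends to zero when $m\le c_0\log d$ and $c_0\le1/(2K)$. By Jensen's inequality the success probability is at most $1/2+o(1)$, which proves (ii). \qed

\end{document}
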